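# How Many Pulses Does It Take to Weight-Balance a Digraph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-balancing and average consensus are studied over fixed, strongly connected digraphs of $N$ synchronous agents that know their degrees and broadcast over simplex links. In the one-bit scheme of Lee, Michelusi and Scutari, a one is a pulse and a zero can be left as silence. We ask how many pulses any scheme must emit over its whole run. For deterministic anonymous agents, the worst-case answer is $\Theta(N)$ per agent. The lower bound holds on average over the agents, even if $N$ is known, convergence is only asymptotic, and every pulse may carry an arbitrary message. It rests on the fact that all deterministic anonymous balancing algorithms converge to the same weights, up to scale. If $N$ is unknown, $\Theta(N)$ is also the answer for exact averaging of binary values. With private coins or polynomially bounded identifiers, $O(\log N)$ pulses per agent suffice for both problems (in expectation, for coins). The upper bounds encode data in the timing of pulses and take exponential time.

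## I. Introduction

A weighted digraph is balanced when as much weight enters each node as leaves it. Many methods for averaging and optimization over directed networks need such weights. Lee, Michelusi and Scutari [1] showed that they can be found by identical agents that broadcast one bit per iteration, along the edge directions only.

In their scheme, an agent sends a one when its surplus reaches a threshold, and its out-neighbors then raise a weight by the current step-size. A zero triggers nothing. The scheme can thus be run with pulses and silence, and the common clock gives each pulse its value. If transmissions dominate the energy budget, the relevant cost is the total number of pulses. We ask how small this number can be. To our knowledge, the question has not been posed for weight-balancing.

### A. Related works

**Distributed weight-balancing:** Distributed algorithms appear in [3]–[5]. The scheme of [1] and its extension [2] use a prescribed number of bits and simplex broadcasts, and have imbalance $O(1/k)$ at iteration $k$. The scheme of [1] can spend exponentially many pulses (cf. Section VI).

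**Distributed average consensus:** The algorithm of [6] computes the exact average and then stops transmitting, but it uses unicast as well as broadcast. The power of anonymous agents is described by coverings and fibrations [7], [8]. Broadcast alone does not permit averaging [9], while knowledge of the out-degree does [10]. One-bit algorithms for anonymous undirected dynamic networks are given in [11]. As for the number of transmissions, the strongest lower bound we know for synchronous anonymous networks is $\Omega(\log N)$ per agent, on rings [12].

**Learning an unknown digraph:** Flooding takes $O(N)$ broadcasts per agent, and the classical algorithms for unidirectional networks have comparable worst-case bounds [13]. Gąsieniec [14] recently obtained nearly linear *time* in directed radio networks by merging strongly connected groups of stations.

### B. Summary of the main contribution

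Our main result is that deterministic anonymous agents need $\Omega(N^2)$ transmissions in total, however long they wait. The proof has three parts.

1. We show that there is no freedom in the choice of the limit. Up to scale, it is the limit of the scheme of [1] (Lemma III.3).
2. We construct digraphs on which this limit cannot be found unless a large set of look-alike agents is split $\Omega(N)$ times in succession (Lemma III.4).
3. At each split, one of the parts must transmit. Centralized partition refinement is cheap because only the smaller part is processed [15]. In our digraphs the agents cannot tell which part is smaller, and an adversary makes the larger one transmit every time (Proposition III.5).

A further construction extends the bound to average consensus when $N$ is unknown.

The matching upper bound combines known tools: quotient graphs [8], [10] and coding by time [16]. We also show that identifiers or coins bring the cost down to $O(\log N)$ per agent. That procedure adapts the groups and regions of [14] and the loop contraction of [17], and runs them on a depth-first tree built with one pulse per agent.

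Section II defines the model. Sections III and IV give the lower and upper bounds for weight-balancing, and Section V treats average consensus. Section VI works out an example, and Section VII concludes.

## II. Notation and Background

### A. Notation

We write $\mathcal I\{\cdot\}$ for the indicator function and $\mathbf 1$ for the all-ones vector. The entry of a vector $\mathbf f$ at node $i$ is $f_i$ or $f(i)$. Logarithms are in base two.

### B. Basic graph-related definitions

Unless otherwise stated, a digraph $\mathcal G=(\mathcal V,\mathcal E)$ is strongly connected, has $N\ge2$ nodes, and has no loops or parallel edges. Node $i$ has in-neighbors $\mathcal N_i^-$, out-neighbors $\mathcal N_i^+$, and degrees $d_i^\pm=|\mathcal N_i^\pm|$.

**Definition II.1 (Balanced weights).** A weight matrix $\mathbf A$ assigns $a_{ij}\ge0$ to each edge $(j,i)$ and is zero elsewhere. It is balanced if, at each node $i$, the in-flow $S_i^-=\sum_ja_{ij}$ equals the out-flow $S_i^+=\sum_ja_{ji}$.

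Define the matrix $\mathbf L$ by
$$(\mathbf L\mathbf f)_i=d_i^+f_i-\sum_{j\in\mathcal N_i^-}f_j .$$
Then $\mathbf 1^T\mathbf L=\mathbf 0$. By the Perron–Frobenius theorem, $\ker\mathbf L$ is spanned by a positive vector $\mathbf w^\star$, which we normalize by $\min_jw_j^\star=1$.

**Definition II.2 (Canonical weights).** The matrix $\mathbf A^\star$ has $a^\star_{ij}=w_j^\star$ on each edge $(j,i)$.

Up to scale, $\mathbf A^\star$ is the only nonzero balanced matrix in which all edges leaving the same node have equal weights.

### C. Communication model

Iterations $k=0,1,\dots$ are synchronous. At each iteration, an agent either is silent or sends one symbol to all its out-neighbors. We regard silence as a special symbol. The incoming edges of each agent are attached to numbered *ports*. As in [1], agent $i$ holds the weights $a_{ij}(k)$ of these edges. Local memory and computation are unrestricted.

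**Definition II.3 (Deterministic anonymous algorithm).** The *history* of an agent at iteration $k$ consists of its two degrees, its initial value if any, and the symbols received on each port before $k$. An algorithm is deterministic and anonymous if an agent's symbol and outputs at $k$ are given by one fixed function of its history.

An algorithm *balances* $\mathcal G$ if, for every port numbering, $\mathbf A(k)$ converges to a nonzero balanced matrix. Knowledge of $N$ is modeled by requiring this only for digraphs with $N$ nodes.

**Definition II.4 (Cost).** $P_i$ is the number of iterations, over the infinite run, at which agent $i$ is not silent. A *one-bit* algorithm has a single non-silent symbol, called a *pulse*.

## III. Lower Bounds for Weight-Balancing

The following theorem places no limit on the alphabet or on the speed of convergence.

**Theorem III.1.** *Consider a deterministic anonymous algorithm with an arbitrary alphabet.*

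**(a) Uniqueness of the limit:** *If it balances every digraph, then on every digraph it converges to a positive multiple of $\mathbf A^\star$.*

**(b) Linear cost per agent:** *Let $m\ge8$ be a power of two and $N=12m+2$. If it balances every digraph with $N$ nodes, then on one of them*
$$\sum_iP_i\ge N^2/150 .$$

**(c) Sparse digraphs:** *There is an absolute constant $c>0$ such that the following holds for infinitely many $N$. If it balances every digraph with $N$ nodes and all in- and out-degrees at most two, then on one of them $\max_iP_i\ge c\sqrt N$.*

### A. Proof of Theorem III.1

**Proof of statement (a):** We use a particular fibration in the sense of [8].

**Definition III.2 (Twisted double).** Let $i\ne i'$ be out-neighbors of $j$ in $\mathcal G$. Take two copies of $\mathcal G$, with nodes $v^1$ and $v^2$. Replace the edge $(j^2,i^2)$ by $(j^1,i^2)$, and the edge $(j^1,i'^1)$ by $(j^2,i'^1)$. Keep the receiving ports.

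This preserves all degrees and creates no parallel edges. The result is also strongly connected. Indeed, each $v^a$ reaches $j^a$, since a shortest path to $j$ uses no edge leaving $j$. The two new edges then connect $j^1$ and $j^2$ in both directions. Finally, a shortest path from $j$ to $v$ gives a path to $v^a$ from $j^1$ or $j^2$.

**Lemma III.3.** *In a twisted double, $v^1$ and $v^2$ have the same history as $v$ has in $\mathcal G$. If $\mathcal G$ is not a cycle and the algorithm balances all its twisted doubles, then on $\mathcal G$ it converges to a positive multiple of $\mathbf A^\star$.*

*Proof.* Each port of $v^a$ is fed by a copy of the node that feeds the same port of $v$. The first claim follows by induction on $k$.

In particular, the weights on $\mathcal G$ converge to some $\mathbf A\neq\mathbf 0$. In the double defined by $j,i,i'$, both $j^1$ and $j^2$ have limiting in-flow $S_j^-$. Their limiting out-flows are
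$$S_j^++(a_{ij}-a_{i'j})\qquad\text{and}\qquad S_j^+-(a_{ij}-a_{i'j}).$$
Hence $a_{ij}=a_{i'j}$ and $S_j^-=S_j^+$. Every other node has the same flows as its copies, so $\mathbf A$ is balanced. Since $j,i,i'$ were arbitrary, $\mathbf A$ is a positive multiple of $\mathbf A^\star$. ∎

On a cycle, every balanced matrix is a multiple of $\mathbf A^\star$. This proves (a).

**Proof of statement (b):** We proceed in three steps.

*Step 1: A family of digraphs.* For $\theta\in\{0,1\}^m$, define a $2m\times2m$ binary array $\sigma$. For $1\le r\le m$, let
$$\sigma(r,s)=\begin{cases}0,& s\le2\lceil r/2\rceil,\\ 1-\theta_r,& s=r+2,\\ \theta_r,&\text{otherwise},\end{cases}\qquad\quad\sigma(r+m,s)=1-\sigma(r,s).\tag{1}$$
Every column contains exactly $m$ ones.

The digraph $\mathcal G_\theta$ has a hub $h$ and $2m$ *cells*. Cell $s$ consists of three nodes $x_s^0,x_s^1,z_s$. The edges are:

- $z_r\to x_s^{\sigma(r,s)}$ for all $r,s$;
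- $x_s^1\to z_s$ and $h\to z_s$ for all $s$;
- $x_s^0\to h$ for $s\ne2$, and $x_2^0\to z_1$.

The ports of $h$ and of each $x_s^b$ are numbered by increasing cell index of the sender. The ports of $z_s$ are fed by $x_s^1$, then $h$, then $x_2^0$ if $s=1$.

Each $x_s^b$ has in-degree $m$ and out-degree one. The hub and each $z_s$ have out-degree $2m$. No degree depends on $\theta$.

The digraph is strongly connected. The hub reaches every $z$-node, and through them every $x$-node. Conversely, every $x$-node feeds $h$ or a $z$-node, every $z$-node has an edge into cell 1, and $x_1^1\to z_1\to x_1^0\to h$ is a path.

*Step 2: Some agents must be told apart.* Let $\mathcal Z=\{z_{m+1},\dots,z_{2m}\}$.

**Lemma III.4.** *Let $\mathbf L\mathbf f=\mathbf g$ on $\mathcal G_\theta$, where $\mathbf g$ has one common value $g_0$ at all nodes except possibly $z_2$. If $\mathbf f$ is constant on $\mathcal Z$, then $f(x_2^0)=0$ and $g(z_2)=g_0$.*

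*Proof.* The equations at $x_s^1$ and $z_s$ give
$$2mf(z_s)=\sum_{r=1}^{2m}\sigma(r,s)f(z_r)+g_0+f(h)+\mathcal I\{s=1\}f(x_2^0)+g(z_s).$$
Put $\delta_s=f(z_s)-f(z_{2m})$, so that $\delta_s=0$ for $s>m$. Subtract the equation for $s=2m$. All columns of $\sigma$ have the same sum, and $\sigma(r,2m)=\theta_r$ for $r\le m$. Hence
$$2m\,\delta_s=\sum_{r=1}^m\big(\sigma(r,s)-\theta_r\big)\delta_r+\mathcal I\{s=1\}f(x_2^0)+g(z_s)-g_0.\tag{2}$$
Suppose that some $\delta_q\ne0$, and take the largest such $q$. By (1), $\sigma(r,q+2)=\theta_r$ for all $r<q$. So (2) with $s=q+2$ reads $0=(1-2\theta_q)\delta_q$, a contradiction. Thus all $\delta_s$ vanish, and (2) with $s=1,2$ gives the two claims. ∎

By Lemma III.3, an algorithm as in (b) converges on $\mathcal G_\theta$ to a positive multiple of $\mathbf A^\star$. Suppose that the agents of $\mathcal Z$ had equal histories at all times. They would have equal limiting in-flows, so $\mathbf w^\star$ would be constant on $\mathcal Z$. Lemma III.4 with $\mathbf g=\mathbf 0$ would then give $w^\star(x_2^0)=0$, which is false. The algorithm therefore has the following property.

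> **(S)** For every $\theta$, two agents of $\mathcal Z$ eventually have different histories on $\mathcal G_\theta$.

*Step 3: Telling them apart is expensive.* We allow initial values here, for use in Section V.

**Proposition III.5.** *Run a deterministic anonymous algorithm on the digraphs $\mathcal G_\theta$, either without initial values or with value 1 at $z_2$ and 0 elsewhere. If (S) holds, then for some $\theta$*
$$\sum_iP_i\ge\tfrac34m(m-2),$$
*and one of $x_{2m}^0,x_{2m}^1$ transmits at least $m/4$ times.*

*Proof.* We fix $\theta$ two bits at a time, in stages $t=1,\dots,m/2$. At the start of stage $t$, the bits $\theta_1,\dots,\theta_{2t-2}$ are fixed. A *completion* is any $\theta$ that extends them.

Call the hub and the nodes of cells $s\le2t$ *exposed*, and all other nodes *hidden*. The *type* of a hidden cell $s$ is
$$\tau(s)=\big(\sigma(2t-1,s),\ \sigma(2t,s)\big).$$
By (1), every cell $s>2t+2$ has type $(\theta_{2t-1},\theta_{2t})$.

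Call an iteration *$t$-uniform* if both of the following hold at that iteration.

- The symbol of each exposed node does not depend on the completion.
- For each of the three kinds $x^0,x^1,z$, all hidden nodes of that kind send the same symbol, which does not depend on the completion.

*Claim.* If all iterations before $k$ are $t$-uniform, then at iteration $k$:

1. the history of each exposed node does not depend on the completion;
2. the history of a hidden $z_s$ depends on neither $s$ nor the completion;
3. the history of a hidden $x_s^b$ depends on $s$ and the completion only through $\tau(s)$.

For $h$ and the $z$-nodes this is immediate, since their incoming edges do not depend on $\theta$.

Consider $x_s^b$. Its first ports are fed, in order, by the nodes $z_r$ with $r\le2t$ and $\sigma(r,s)=b$. The rest of its $m$ ports are fed by hidden $z$-nodes, which have all sent the same fixed sequence. Its history is thus determined by $b$ and $(\sigma(r,s))_{r\le2t}$. For $s\le2t$, these entries involve only bits that are already fixed. For $s>2t$, they are $\theta_1,\dots,\theta_{2t-2}$ followed by $\tau(s)$. This proves the claim.

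The nodes of $\mathcal Z$ are hidden at every stage. By (S) and item 2, some iteration is not $t$-uniform. Let $k_t$ be the first one. By the claim, uniformity can fail at $k_t$ in only one way: for some $b$, the symbol of the hidden nodes $x_s^b$ is a nonconstant function of the type. For some type, therefore, this symbol is not silence.

Set $(\theta_{2t-1},\theta_{2t})$ equal to that type. In every remaining completion, all the nodes $x_s^b$ with $s>2t+2$ transmit at iteration $k_t$.

This choice fixes the types of cells $2t+1$ and $2t+2$, and gives all later cells one common type. By the claim, every iteration up to and including $k_t$ is then $(t+1)$-uniform. Hence $k_1<k_2<\dots<k_{m/2}$, and the final $\theta$ forces at least
$$\sum_{t=1}^{m/2}(2m-2t-2)=\tfrac34m(m-2)$$
transmissions. At each $k_t$, one of $x_{2m}^0,x_{2m}^1$ transmits. ∎

Take any twisted double of this $\mathcal G_\theta$. It has $N=12m+2$ nodes, and both copies of each node transmit exactly as the original does. The total is at least $\frac32m(m-2)$, which exceeds $N^2/150$ for $m\ge8$. This proves (b).

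**Proof of statement (c):** The proof of (b) used only the twisted doubles of the $\mathcal G_\theta$, whose out-degrees are powers of two. Expand each node $v$ of such a digraph into two binary trees rooted at $v$.

- One tree is directed towards $v$ and has one leaf per port. Its shape depends only on $d_v^-$.
- The other is a complete binary tree directed away from $v$, with one leaf per outgoing edge.

A tree with one leaf is just $v$. Attach the original edges to the corresponding leaves. The expanded digraphs have degrees at most two, and they all have the same number $N=O(m^2)$ of nodes.

All leaves of an outgoing tree have the same history. An agent of the original digraph can therefore simulate its two trees and broadcast the common symbol of those leaves.

The simulated algorithm balances the original digraph. Indeed, summing the balance equations over the two trees of $v$ gives balance at $v$. The limit is nonzero on some original edge, because the tree edges contain no cycle. By Steps 2 and 3, some $x$-node transmits at least $m/4$ times. It has out-degree one, so these are transmissions of a single node of the expanded digraph. ∎

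## IV. Distributed One-Bit Weight-Balancing With Few Pulses

Algorithm 1 runs in epochs, each with a guess $n$ for the network size. An epoch consists of a prescribed number of *slots*. A slot lasts $2^{B(n)}$ iterations, where $B$ is a sufficiently large fixed polynomial. A packet of $B(n)$ bits is sent as one pulse, whose position in the slot encodes the packet.

Each agent keeps a *label* and a *map*, both initially null. Its *record* consists of its label, its out-degree, and the multiset of labels of its in-neighbors. A map is a set of records. Judging by the latest announcements of its in-neighbors, an agent is *content* if:

- its map contains its record, and no other record with its label; and
- all its in-neighbors hold the same map as it does.

---

**Algorithm 1: Weight-Balancing by Timed Pulses**

For epochs $e=1,2,\dots$, with guess $n=n_e$:

**(S.1)** This step lasts $n$ slots. Every agent that is not content sends an alarm in the first slot. Any other agent that hears an alarm repeats it once, in the next slot if there is one. Agents that sent or heard an alarm are *awake* in this epoch.

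**(S.2)** Awake agents run a discovery procedure, which gives them new labels and maps.

**(S.3)** Awake agents announce their labels and maps. All agents listen.

**(S.4)** Each agent computes its incoming weights from its map as in Lemma IV.2. If this computation is undefined, it sets them to one.

---

The discovery procedures are given in the proof below. They may fail when $n<N$ or when random labels collide. In that case, undefined instructions and oversized packets are skipped, and no agent exceeds the stated number of packets. A label and map that cannot be announced are reset to null, and null is announced.

**Theorem IV.1.** *Algorithm 1 is a one-bit algorithm and uses no knowledge of $N$. On every digraph, $\mathbf A(k)=\mathbf A^\star$ from some iteration on and all agents fall silent, in each of the following settings (almost surely in (c)).*

**(a) Deterministic anonymous agents:** $\max_iP_i=O(N)$.

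**(b) Deterministic agents with distinct identifiers of value $N^{O(1)}$:** $\max_iP_i=O(\log N)$.

**(c) Anonymous agents with private coins:** $\mathbb E[\max_iP_i]=O(\log N)$.

*The final state is reached within $2^{N^{O(1)}}$ iterations. In (c), this time bound and $\max_iP_i=O(\log N)$ hold with probability at least $1-N^{-2}$.*

### A. Proof of Theorem IV.1

We first show that the network cannot fall silent with wrong weights. The quotient equations used here are standard, cf. [10].

**Lemma IV.2.** *If all agents are content at the end of an epoch, no further pulse is sent. Each agent can then compute $w_j^\star$ for its in-neighbors $j$, and the fraction of agents that carry each label.*

*Proof.* No alarm is raised again, so no agent transmits. By strong connectivity, all maps are equal, and agents with equal labels have equal records.

Starting from its own record and repeatedly following in-neighbor labels in the map, an agent finds exactly the set $\Lambda$ of labels in use. Let $d_\ell$ be the out-degree in record $\ell$, and let $\beta_{\ell\ell'}$ be the multiplicity of $\ell'$ among its in-neighbor labels. Define
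$$(\hat{\mathbf L}\mathbf u)_\ell=d_\ell u_\ell-\sum_{\ell'\in\Lambda}\beta_{\ell\ell'}u_{\ell'} .$$
Let $\boldsymbol\Pi$ be the $N\times|\Lambda|$ matrix that indicates the label of each agent. Then $\mathbf L\boldsymbol\Pi=\boldsymbol\Pi\hat{\mathbf L}$.

The vector of label counts $\boldsymbol\nu=\boldsymbol\Pi^T\mathbf 1$ satisfies $\boldsymbol\nu^T\hat{\mathbf L}=\mathbf 1^T\mathbf L\boldsymbol\Pi=\mathbf 0$, so $\hat{\mathbf L}$ is singular. Moreover, $\boldsymbol\Pi$ embeds $\ker\hat{\mathbf L}$ in the line $\ker\mathbf L$. Both kernels of $\hat{\mathbf L}$ are thus one-dimensional. The right kernel gives $\mathbf w^\star$ as a function of the label, and the left kernel gives $\boldsymbol\nu/N$. ∎

If $n\ge N$ and some agent is not content, then (S.1) wakes all agents. It remains to make them all content.

**Proof of statement (a):** Take $n_e=2^e$. Discovery is by color refinement. An agent starts with its out-degree as its label. In each of $n$ slots, it broadcasts its label and replaces it by the pair formed by that label and the multiset received. The agents then exchange their final labels, and flood their records for $n$ slots. This takes $2n+1$ packets per agent.

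If $n\ge N$, the partition by labels has stopped refining. Equal labels then imply equal records, and all agents become content. Each refinement round has at most $N$ distinct labels, so labels have polynomial size when repeated subexpressions are shared. Summing over the epochs up to the first with $n\ge N$ gives $O(N)$ pulses.

**Proof of statements (b) and (c):** We use the following discovery procedure.

**Proposition IV.3.** *Let $n\ge N$ be a power of two, and let the agents have distinct labels in $\{1,\dots,n^4\}$. Then all agents can learn all records in $2^{n^{O(1)}}$ slots, with at most $8\log n+10$ packets each, of polynomial size.*

*Proof.* Each agent first broadcasts its label, so that all agents know their own records.

*Step 1: A depth-first tree.* Reserve one slot for each nonempty sequence of at most $n$ labels, in lexicographic order with prefixes first. In slot $(\ell_1,\dots,\ell_q)$, the agent labeled $\ell_q$ sends a pulse if it has not yet sent one in this step, and either $q=1$ or it heard a pulse in slot $(\ell_1,\dots,\ell_{q-1})$. That sequence becomes its *address*.

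This is exactly depth-first search from the smallest label, with out-neighbors scanned in increasing order. An address is the path from the root in the search tree.

Order the agents by reverse postorder, written $\prec$. This is the lexicographic order of addresses with prefixes first and larger labels first. It has two standard properties.

- **(T1)** The descendants of $v$ form an interval of $\prec$ that begins at $v$.
- **(T2)** If $(u,v)\in\mathcal E$ and $v\prec u$, then $v$ is an ancestor of $u$.

*Step 2: Merging groups.* We maintain a partition into *groups*, initially singletons. Each group is connected in the tree and induces a strongly connected subgraph. Its members know its *description*, namely the records and addresses of all its members.

Groups are ordered by their roots. A group $U$ is *below* $A$ if its root is a proper descendant of the root of $A$. An edge from $U$ to another group $W$ is *forward* if $U\prec W$, and is a *return* otherwise. A group that receives a return is a *head*.

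If $(u,v)$ is a return from $U$ to $W$, then $U$ is below $W$. Otherwise, by (T1), all descendants of the root of $W$ would precede all of $U$. In particular $v\prec u$. By (T2), $u$ would then be one of those descendants, a contradiction.

The *region* $R_A$ of a head $A$ consists of $A$ and all groups below $A$ that reach $A$ by zero or more forward edges followed by one return. By (T1), such a path stays in $R_A$. Tree edges between groups are forward, so $R_A$ also contains the tree path from $A$ to each of its groups. Hence $R_A$ is connected in the tree and strongly connected.

A *phase* merges each maximal family of regions linked by overlaps into one new group. Groups in no region are unchanged.

We claim that every new head contains at least two old heads. Let $W'$ be a new head, and let $A$ be its topmost old group. There is an edge from an old group $U$, below $A$ and outside $W'$, to an old group $W\subseteq W'$.

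If $W=A$, this edge is a return. Then $U\in R_A$, so $U$ lies in $W'$, a contradiction. Hence $W\ne A$, so $W'$ is a union of regions and $A$ is a head.

If $A$ were the only old head in $W'$, then $W'$ would equal $R_A$ and $W$ would not be a head. The edge from $U$ to $W$ would be forward, and again $U\in R_A$. This proves the claim.

After $\log n+1$ phases, no head remains. All edges between groups are then forward, so strong connectivity leaves only one group. Its description contains all records.

*Step 3: A phase costs eight packets.* In a *sweep*, each participating group has a key known to its members. Every possible key has a turn of $2n$ slots.

During its turn, each member of a group broadcasts everything it knows, twice. The first pass is by decreasing distance to the root of the group, and the second by increasing distance from the root. Distances are measured within the group. After the first pass, the root knows all that the members knew. After the second, so do all members and their out-neighbors.

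A phase consists of four sweeps.

1. Groups take turns in the order $\prec$. Descriptions travel along every forward path and across one further edge. Between them, the members of a head $A$ now know every group of $R_A$.

2. Groups again take turns in the order $\prec$. Between its two passes, the root of each head $A$ computes $R_A$ and adds it to its packet. This information travels down the tree, so each group learns all regions that contain it.

3. A group $U$ lying in some region uses the key $(H(U),\rho(U))$. Here $H(U)$ is the $\prec$-first head whose region contains $U$, and $\rho(U)$ is the distance, counted in groups, from $U$ to $H(U)$ within that region. Turns are taken in decreasing lexicographic order of keys.

   Suppose that $U$ is not topmost in its new group. Some region contains both $U$ and its tree parent, so $H(U)\ne U$. The next group on a shortest path to $H(U)$ in $R_{H(U)}$ has a strictly smaller key, and hence a later turn. Following such steps, all regions of the new group reach its topmost old group.

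4. Groups take turns in the order $\prec$, which sends these regions down the tree. Every agent can now compute the description of its new group.

The total is $2+8(\log n+1)$ packets per agent. There are $2^{n^{O(1)}}$ possible addresses and keys, and descriptions have polynomial size. ∎

Take $n_e=2^{2^e}$, so that epoch $e$ costs $O(2^e)$ pulses per agent.

For (b), use the identifiers as labels. All agents are content by the first epoch in which $n$ is at least $N$ and at least every identifier. In that epoch $2^e=O(\log N)$.

For (c), draw fresh labels uniformly from $\{1,\dots,n^4\}$ in each epoch. The first guess $n\ge N$ satisfies $n\le N^2$. From that epoch on, labels collide with probability at most $N^2/(2n^4)\le1/(2N^2)\le1/8$, while the cost only doubles per epoch. The stated bounds follow. ∎

## V. Distributed Quantized Average Consensus

Each agent now has an initial value $y_i(0)$ in a finite set known to all, for instance the levels of a quantizer. An algorithm *averages* on $\mathcal G$ if, for all such values and port numberings, every estimate $y_i(k)$ converges to $\bar y(0)=\frac1N\sum_iy_i(0)$.

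An averaging algorithm need not compute any weights, so Theorem III.1 does not apply directly. Nevertheless, the cost has the same order.

**Theorem V.1.**

**(a) Lower bound:** *Suppose that a deterministic anonymous algorithm, with an arbitrary alphabet, averages values in $\{0,1\}$ on all digraphs of all sizes. For each power of two $m\ge8$, there is an instance with $N=6m+1$ nodes on which $\sum_iP_i\ge N^2/75$.*

**(b) Upper bounds:** *In each setting of Theorem IV.1, a one-bit algorithm reaches $\bar y(0)$ exactly and falls silent, with the same bounds on the number of pulses.*

### A. Proof of Theorem V.1

**Proof of statement (a):** On $\mathcal G_\theta$, give value 1 to $z_2$ and 0 to all other nodes. By Proposition III.5, it suffices to prove (S), since $\frac34m(m-2)\ge(6m+1)^2/75$.

Suppose that, for some $\theta$, the agents of $\mathcal Z$ always have equal histories. We construct a digraph with the same histories and a different average.

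*Step 1: Multiplicities.* Let $\mathbf g=\mathbf y(0)-\bar y(0)\mathbf 1$, and let $\mathcal F$ be the space of vectors that are constant on $\mathcal Z$. Lemma III.4 shows that $\mathbf g\notin\mathbf L\mathcal F$. All data are rational, so there is an integer vector $\boldsymbol\eta$ with
$$\boldsymbol\eta^T\mathbf L\mathbf f=0\quad\forall\,\mathbf f\in\mathcal F,\qquad\boldsymbol\eta^T\mathbf g\ne0.\tag{3}$$
Since $\mathbf 1^T\mathbf L=\mathbf 0$ and $\mathbf 1^T\mathbf g=0$, we may add a multiple of $\mathbf 1$ and assume that $\boldsymbol\eta$ is positive.

*Step 2: Wiring.* Partition the nodes into *classes*: the set $\mathcal Z$, and a singleton for each other node. A *replica* is a directed multigraph, not necessarily connected, whose nodes are copies of nodes of $\mathcal G_\theta$, subject to two conditions.

- Each copy has the degrees and the initial value of its original.
- If a port of $i$ is fed by $j$, then that port of any copy of $i$ is fed by a copy of a node in the class of $j$.

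Nodes in one class always send the same symbols. By induction on $k$, every copy in a replica has the history of its original.

Applying (3) to the indicator vector of a class $C$ gives
$$\sum_{j\in C}\eta_jd_j^+=\sum_i\eta_i\,|\mathcal N_i^-\cap C| .$$
Take $\eta_i$ copies of each node $i$. For each class $C$, the number of outgoing edges available equals the number of ports that $C$ must feed. Matching them arbitrarily gives a replica $\mathcal H$.

*Step 3: Strong connectivity.* Call the edge from $z_r$ into cell $\max\{r,2\}$ the *spare edge* of $z_r$. Deleting all spare edges leaves $\mathcal G_\theta$ strongly connected. Indeed, every $x$-node keeps at least $m-2$ incoming edges, and all edges into cell 1 remain, so the argument of Section III still applies.

Let $M$ be the number of edges of $\mathcal H$. Take $M$ copies of $\mathcal G_\theta$, and redirect the edge $h\to z_1$ of each copy to the node $z_1$ of the next copy, cyclically. This gives a replica $\mathcal C$.

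Even without its spare edges, $\mathcal C$ is strongly connected. Within a copy, every node reaches $h$ and is reached from $z_1$ without using the redirected edge.

For each edge $(u,v)$ of $\mathcal H$ whose tail is a copy of some $z_r$, take the spare edge $(u',v')$ of $z_r$ in a fresh copy of $\mathcal G_\theta$ in $\mathcal C$. Replace these two edges by $(u,v')$ and $(u',v)$, keeping the receiving ports. The result is a replica $\mathcal G'$.

Every $z$-node of $\mathcal H$ now has an edge into $\mathcal C$, and every $x$-node of $\mathcal H$ has an edge from $\mathcal C$. Along unchanged edges, every node of $\mathcal H$ reaches a $z$-node and is reached from an $x$-node. Thus $\mathcal G'$ is strongly connected.

It has no loops, since edges join nodes of different kinds. It has no parallel edges either: each exchange uses a fresh copy, $x$-nodes have out-degree one, and each $z$-node has only one port for a hub.

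The algorithm must therefore average on $\mathcal G'$. Its estimates there converge to $\bar y(0)$, because the histories are those of $\mathcal G_\theta$. But the true average on $\mathcal G'$ is
$$\bar y(0)+\frac{\boldsymbol\eta^T\mathbf g}{M(6m+1)+\boldsymbol\eta^T\mathbf 1}\ne\bar y(0).$$
This contradiction proves (S).

**Proof of statement (b):** Include $y_i(0)$ in the record of agent $i$, and in its starting label for color refinement. Lengthen the slots to fit. By Lemma IV.2, each agent learns the fraction of agents holding each value, and hence the average. ∎

## VI. An Explicit Example

One family of digraphs shows both the cost of the scheme of [1] and the time that must be paid for saving pulses.

Take a path $1\to2\to\dots\to p$, with $p\ge3$, and three more nodes $a,b,c$, so that $N=p+3$. Add the edges $p\to c$, $a\to c$, $c\to b$ and $b\to1$. Fix bits $\phi_1=1,\phi_2,\dots,\phi_{p-1}$. Give each node $i<p$ a second outgoing edge, to $a$ if $\phi_i=1$ and to $b$ otherwise. The balance equations give
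$$w_i^\star=2^{p-1-i}\ \ (i<p),\qquad w_p^\star=1,\qquad w_a^\star=\sum_{i<p}\phi_i2^{p-1-i},\qquad w_b^\star=2^{N-4}.$$

In the scheme of [1], weights start at one and never decrease, and each pulse adds at most one. By Theorem III.1(a), the limit is at least $\mathbf A^\star$. Agent $b$ therefore sends at least $2^{N-4}-1$ pulses. The step-sizes used before iteration $k$ sum to at most $1+\log k$, so the weight of the edge $b\to1$ needs doubly exponential time to reach half its limit. Algorithm 1 needs $O(N)$ pulses per agent and singly exponential time.

Now consider any one-bit algorithm, possibly with coins or identifiers. Suppose that for each $\phi$, with probability at least $1/2$, it holds a positive multiple of $\mathbf A^\star$ at iteration $K$ and has used at most $P$ pulses per agent.

Agent $c$ then holds two weights with ratio $w_a^\star$, and this ratio takes $2^{N-5}$ values. For fixed coins of $c$, its output is determined by one of at most $(K+1)^{2P}$ pulse patterns on its two ports. Averaging over $\phi$ gives
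$$(K+1)^{2P}\ge2^{N-6}.$$
Reaching the canonical weights with $O(\log N)$ pulses per agent thus requires $2^{\Omega(N/\log N)}$ iterations.

## VII. Conclusions

Deterministic anonymous agents that use simplex broadcasts can reach only one balanced weighting, up to scale, and in the worst case they need $\Theta(N)$ transmissions each to reach it. Longer messages and knowledge of $N$ do not change this order. When $N$ is unknown, exact averaging of binary values has the same cost. Identifiers or private coins reduce both costs to $O(\log N)$ pulses per agent.

We do not know whether $O(\log N)$ is optimal. We also do not know whether knowledge of $N$ makes deterministic anonymous averaging cheaper than balancing.

## References

[1] C.-S. Lee, N. Michelusi, and G. Scutari, "Limited rate distributed weight-balancing and average consensus over digraphs," *IEEE CDC*, 2018, arXiv:1809.06440.

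[2] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," *IEEE Trans. Autom. Control*, 2021, arXiv:1901.00611.

[3] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," *Eur. J. Control*, 2012.

[4] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Trans. Control Netw. Syst.*, 2014.

[5] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," arXiv:1603.03461.

[6] A. I. Rikos, C. N. Hadjicostis, and K. H. Johansson, "Finite time exact quantized average consensus with limited resources and transmission stopping for energy-aware networks," arXiv:2110.00359.

[7] D. Angluin, "Local and global properties in networks of processors," *ACM STOC*, 1980.

[8] P. Boldi and S. Vigna, "Fibrations of graphs," *Discrete Math.*, 2002.

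[9] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Allerton Conf.*, 2015.

[10] B. Charron-Bost and P. Lambein-Monette, "Know your audience: Communication model and computability in anonymous networks," brief announcement, *ACM PODC*, 2024.

[11] T. Blanc, G. A. Di Luna, and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358.

[12] H. Attiya, M. Snir, and M. K. Warmuth, "Computing on an anonymous ring," *J. ACM*, 1988.

[13] Y. Afek and E. Gafni, "Distributed algorithms for unidirectional networks," *SIAM J. Comput.*, 1994.

[14] L. Gąsieniec, "Nearly linear deterministic gossiping in directed radio networks," arXiv:2612.51093.

[15] J. Hopcroft, "An $n\log n$ algorithm for minimizing states in a finite automaton," in *Theory of Machines and Computations*, 1971.

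[16] G. N. Frederickson and N. A. Lynch, "Electing a leader in a synchronous ring," *J. ACM*, 1987.

[17] R. E. Tarjan, "Testing flow graph reducibility," *J. Comput. Syst. Sci.*, 1974.
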